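# Tight conditional lower bounds for ordered median problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the exponent of the running time for the main single facility ordered median problems, assuming that MAX-SAT with subexponentially many clauses of unbounded length admits no exponential improvement over exhaustive search. Under this hypothesis the known bounds $O(mn^2\log n)$ for undirected networks and $O(n^3\log n)$ for trees cannot be improved by a factor $n^\varepsilon$. The same holds for an $O(n^4\log n)$ bound that we give for the rectilinear plane. The first two statements also follow from the orthogonal vectors conjectures. Under the MAX-SAT hypothesis we further show that the discrete convex rectilinear planar problem has no $O(n^{2-\varepsilon})$ algorithm, even with almost equal weights. This gives a conditional negative answer to a question of Kalcsics, Nickel, Puerto and Tamir.

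*Keywords:* Location theory; Ordered median; Fine-grained complexity; Lower bounds

## 1. Introduction

The ordered median objective [12,14] contains the median, center, centdian and $k$-centrum objectives as special cases. Kalcsics, Nickel, Puerto and Tamir [11] gave the basic algorithms for locating one facility under this objective. Their algorithms take almost linear time for convex models on trees and in rectilinear spaces of fixed dimension. In the other main cases they evaluate the objective on an entire finite dominating set, which is much slower. They asked in particular whether the discrete convex problem in the rectilinear plane can be solved in sub-quadratic time. We show that, under the hypotheses below, enumeration is essentially optimal for this problem, and also for the general problem on networks, on trees and in the plane.

An instance consists of a metric space $X$, demand points $V=\{v_1,\dots,v_n\}\subseteq X$ with weights $w_i$, and a vector $\Lambda=(\lambda_1,\dots,\lambda_n)\ge0$. Let $d_i(x)=w_id(x,v_i)$, and let $d_{(1)}(x)\le\dots\le d_{(n)}(x)$ be these numbers in sorted order. The task is to minimize
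$$M_\Lambda(x)=\sum_{i=1}^n\lambda_i d_{(i)}(x)$$
over $X$, or over $V$ in the *discrete* model. In a network with $m$ edges, $V$ is the node set and $X$ contains all points of the edges. An instance is *unweighted* if all $w_i=1$, and *convex* if all $w_i\ge0$ and $\lambda_1\le\dots\le\lambda_n$.

We use the following hypotheses.

**(S)** There is no $\delta>0$ such that, for CNF formulas with $\nu$ variables and at most $2^{\sqrt\nu}$ clauses of arbitrary length (repetitions allowed), the least number of violated clauses can be computed in $O(2^{(1-\delta)\nu})$ time.

**(V$_r$)** There is no $\delta>0$ such that the following can be done in $O(K^{r-\delta}D^{O(1)})$ time. Given $r$ lists of $K$ vectors in $\{0,1\}^D$, compute the least number of common ones of $r$ vectors, one from each list.

The $r$-orthogonal vectors conjecture (see [10]) asserts this lower bound already for deciding whether the least number is zero, so it implies (V$_r$). Hypothesis (S) implies (V$_r$) for every $r\ge2$, by the argument of Williams [17]: split the variables into $r$ equal parts, and represent each partial assignment by the vector of clauses it does not satisfy. Thus all lower bounds in Table 1 hold under (S).

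**Table 1.** Upper bounds, and running times excluded for every $\varepsilon>0$

| Problem | Upper bound | Excluded | Assuming |
|---|---|---|---|
| Undirected networks, unweighted | $O(mn^2\log n)$ [11] | $O(mn^{2-\varepsilon})$ | (V$_4$) |
| Trees, weights in $\{1,2\}$ | $O(n^3\log n)$ [11] | $O(n^{3-\varepsilon})$ | (V$_3$) |
| Trees, unweighted | $O(n^2\log n)$ [11] | $O(n^{2-\varepsilon})$ | (V$_2$) |
| Undirected networks, convex, $m=O(n)$ | $O(n^3\log n)$ [11] | $O(n^{3-\varepsilon})$ | (S) |
| Rectilinear plane | $O(n^4\log n)$, Theorem 8 | $O(n^{4-\varepsilon})$ | (S) |
| Rectilinear $\mathbb R^d$, fixed $d\ge3$ | $O(n^{2d}\log n)$, Theorem 8 | $O(n^{d+2-\varepsilon})$ | (S) |
| Rectilinear plane, discrete convex | $O(n^2\log n)$ [11] | $O(n^{2-\varepsilon})$ | (S) |

The choice of hypothesis matters. Recent preprints refute the 3SUM and APSP hypotheses [3] and the Exponential Time Hypothesis [7,13], and hence also its strong form for clauses of fixed length. For MAX-$k$-SAT there is now an exponential saving that depends on $k$ [2]. To our knowledge, none of these results refutes (S) or (V$_r$).

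A failure of (S) would give a single $\delta>0$ such that satisfiability of $\mathrm{ACC}^0$ circuits of any fixed depth and polynomial size is decidable in $O(2^{(1-\delta)\nu})$ time. Indeed, such a circuit can be converted in quasi-polynomial time into a function of a sum $P$ of quasi-polynomially many monomials [4,18]. It suffices to minimize $(P-s)^2$ for every accepted value $s$. Each signed monomial of this polynomial is, up to a constant, a sum of indicators of violated clauses.

The closest earlier lower bounds in location theory that we know are the conditional quadratic bounds for the node center and node median of sparse graphs [1]. We borrow several ideas from other areas. Sliding a fine point pattern along a coarse one to enumerate pairs of vectors appears in work on the Hausdorff distance [5]. The encoding of assignments by residues is due to Stockmeyer and Meyer [16], and the shortening of clauses to Schuler [15] (see [8] for MAX-SAT). The families of parallel lines in Lemma 6 are dual to point configurations of the kind used by Fischer [9]. Our main new tools are Lemmas 1 and 6, which show what an ordered sum can compute.

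We work on the word RAM, with integer data bounded by a polynomial in $n$. Solving an instance means computing its optimal value, which one evaluation recovers from an optimal point. For convenience our constructions use rational lengths and coordinates. They are polynomially bounded, and the optimal values to be distinguished differ by at least $1/4$. Rounding lengths or coordinates to multiples of $n^{-c}$ changes the optimum by at most $n^{O(1)-c}$, so rounding and scaling give integer instances. We write "const" for a term independent of the location; its value can always be found by one evaluation. Throughout, we may assume $\varepsilon<1$.

Section 2 treats networks, including trees and the convex case. Section 3 treats the rectilinear space, and Section 4 the discrete model.

## 2. The cost of finding an ordered median of a network

For a multiset $E=\{z_{(1)}\le\dots\le z_{(2g)}\}$ put $\operatorname{alt}(E)=\sum_i(-1)^iz_{(i)}$. An *interval set* is a finite union $I$ of disjoint closed bounded intervals, and $|I|$ is its total length. A degenerate interval contributes its endpoint twice to the multiset of endpoints.

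**Lemma 1.** *Let $I_1,\dots,I_r$ be interval sets with endpoint multisets $E_1,\dots,E_r$. Then*
$$2^{r-1}|I_1\cap\dots\cap I_r|=\sum_{\emptyset\ne T\subseteq\{1,\dots,r\}}(-1)^{|T|+1}\operatorname{alt}\Big(\biguplus_{h\in T}E_h\Big).$$

**Proof.** The number $\operatorname{alt}(E)$ is the length of the set of reals that have an odd number of elements of $E$ to their left. Let $\chi_h$ equal $-1$ on $I_h$ and $1$ elsewhere. The alternating sum belonging to $T$ is then the integral of $(1-\prod_{h\in T}\chi_h)/2$. The signed sum of these integrands is $\frac12\prod_h(1-\chi_h)$, which equals $2^{r-1}$ on the intersection and $0$ elsewhere. □

Several alternating sums can be merged into one ordered sum. Let $E^1,\dots,E^C$ be multisets of functions, called *bands*, with values in $[-Z,Z]$. Add $3Zc$ to every function of $E^c$. This does not change $\operatorname{alt}(E^c)$, and each band now occupies a fixed interval of ranks. Hence $\sum_c\pi_c\operatorname{alt}(E^c)$ is an ordered sum of all the functions, with coefficients $\pm\pi_c$. We call this *stacking*.

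For an integer $K\ge1$, a set $I\subseteq\{0,\dots,K-1\}$ and a finite set $J\subset\mathbb Z$, define the *combs*
$$A(I)=\bigcup_{i\in I}[-i,-i+\tfrac12],\qquad B(J)=\bigcup_{j\in J}[Kj,Kj+\tfrac12].$$
With $\tau(s)=\max\{0,\frac12-|s|\}$ we have
$$|(A(I)+\xi)\cap(B(J)+\eta)|=\sum_{i\in I}\sum_{j\in J}\tau(\xi-\eta-i-Kj).\tag{1}$$
The integers $i+Kj$ are distinct, so at most one term is non-zero.

The next lemma confines the facility to a prescribed set.

**Lemma 2.** *Let the weights and the vectors $\Lambda^0,\Lambda^1$ be non-negative, and let $S\subseteq X$ be non-empty and compact. Suppose that $M_{\Lambda^0}=c$ on $S$ and that $M_{\Lambda^0}(x)\ge c+\min\{1,d(x,S)\}$ everywhere. If $L$ exceeds both $\max_SM_{\Lambda^1}$ and $(\max_iw_i)\sum_i\lambda_i^1$, then*
$$\min_XM_{L\Lambda^0+\Lambda^1}=Lc+\min_SM_{\Lambda^1}.$$

**Proof.** Let $x'$ be a point of $S$ nearest to $x$. Each order statistic changes by at most $(\max_iw_i)d(x,S)$ between $x$ and $x'$, and $M_{\Lambda^1}(x)\ge0$. Therefore $M_{\Lambda^1}(x')-M_{\Lambda^1}(x)\le L\min\{1,d(x,S)\}$, and $x'$ is at least as good as $x$. □

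**Theorem 3.** *Assume* (V$_4$), *and fix $0\le\rho\le1$ and $\varepsilon>0$. The unweighted ordered median problem on undirected networks with $m=O(n^{1+\rho})$ edges cannot be solved in $O(n^{3+\rho-\varepsilon})$ time. In particular, there is no $O(mn^{2-\varepsilon})$ algorithm.*

**Proof.** Consider four lists of vectors $\alpha_i,\beta_j,\gamma_u,\gamma'_{u'}$, of lengths $K,K,U,U'$ with $U,U'\le K$, all indexed from $0$. Let $\operatorname{ip}(i,j,u,u')$ be the number of common ones in the coordinates $1,\dots,D$. Give every vector an additional coordinate $0$ with value $1$. Put $N=K^2$ and $\omega=-1$. (The first step of the proof is also valid for $\omega=2$, which we need later.)

*The function to be realized.* For $|y|\le N$ and $k=0,\dots,D$, let $\mu_k$ be the length of the intersection of
$$I_1=A(\{i:\alpha_i[k]=1\})+\omega y,\qquad I_2=B(\{j:\beta_j[k]=1\})+y,$$
$$I_3=\gamma_u[k]\cdot[-3N,3N]+y,\qquad I_4=\gamma'_{u'}[k]\cdot[-3N,3N]-y.$$
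Each of $I_3,I_4$ contains $I_2$ if its bit is $1$, and is a single point otherwise. By (1),
$$G:=8\sum_{k=1}^D\mu_k-8(D+1)\mu_0=8\sum_{i,j}\big(\operatorname{ip}(i,j,u,u')-D-1\big)\,\tau\big((\omega-1)y-i-Kj\big).$$
All coefficients in the last sum are negative. Hence
$$\min_{y,u,u'}G=4(\min\operatorname{ip}-D-1).\tag{2}$$

By Lemma 1, $G$ is a combination of $15(D+1)$ alternating sums, with integer multipliers of absolute value at most $D+1$. An endpoint of $I_h$ is a function of $y$, which we say has *type* $h$. Add two one-element bands with coefficient zero: the function $y$, of type 3, and the function $-y$, of type 4. Stack all $C=15(D+1)+2$ bands with $Z=4N$, and put $R=100NC$. All functions now have values in $(0,R/2)$.

To make the coefficients non-negative, add $D+1$ to each. The endpoints of $I_3$ sum to $2y$ and those of $I_4$ to $-2y$. So the ordered sum increases by $\sigma y+\text{const}$, where neither the integer $\sigma$ nor the constant depends on $u,u'$. Cancel $\sigma y$ by adding $|\sigma|$ to the coefficient of the appropriate one-element band. We obtain a non-negative vector $\Lambda'$ whose ordered sum is $G+\text{const}$.

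*The network.* Take nodes $p_u$ and $p'_{u'}$, and join every pair $p_u,p'_{u'}$ by a *main edge* of length $2R$. Attach a *short leaf* to each of these nodes by an edge of length $2N$. Join a node $o$ to all $p_u$, and a node $o'$ to all $p'_{u'}$, by edges of length $4R$. For each stacked function, with value $z$ at $y=0$, add leaves as follows.

- Type 1: a leaf at $o'$, with edge length $15R+z$.
- Type 2: a leaf at $o$, with edge length $15R+z$.
- Type 3: a leaf at each $p_u$, with edge length $19R+z$, where $z$ is the value for that $u$.
- Type 4: a leaf at each $p'_{u'}$, with edge length $19R+z$, where $z$ is the value for that $u'$.

On a main edge, let $y$ denote the point at distance $R+y$ from $p_u$ and $R-y$ from $p'_{u'}$. Let $S$ consist of the points with $|y|\le N$ on all main edges.

At such a point, $o$ and $o'$ are at distances $5R+y$ and $5R-y$. The leaves representing the functions for the pair $u,u'$ are therefore at distance $20R$ plus the value of their function. The other leaves of types 3 and 4 are farther than $21R$, and all remaining nodes are closer than $6R$. So the functions occupy a fixed interval of ranks. Let $\Lambda^1$ equal $\Lambda'$ on this interval and zero elsewhere. Then $M_{\Lambda^1}=G+\text{const}$ on $S$.

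*Confinement.* Choose $\Lambda^0$ so that $M_{\Lambda^0}=d_{(3)}+d_{(4)}$. Group each short leaf with its neighbor, and let every other node form a group by itself. Edges between groups have length at least $2R$, so $d_{(3)}\ge R$ everywhere. If $d_{(4)}(x)\ge3R/2$, then $M_{\Lambda^0}(x)\ge2R+4N+1$.

Otherwise four nodes are closer than $3R/2$ to $x$, as happens on $S$. They belong to the groups of the two ends of an edge containing $x$. This must be a main edge, and the four distances are $R\pm y$ and $R\pm y+2N$. Thus
$$M_{\Lambda^0}(x)=2R+2N+2\max\{N,|y|\}.$$
Lemma 2 applies with $c=2R+4N$. By (2), the optimal value determines $\min\operatorname{ip}$.

*Size.* The network has $K\le n=O(KD)$ nodes and $UU'+O(n)$ edges. Given four lists of length $K$, cut the third into $O(K^{1-\rho})$ pieces of length at most $\lceil K^\rho\rceil$, and build one network for each piece. An $O(n^{3+\rho-\varepsilon})$ algorithm would solve all of them in $O(K^{4-\varepsilon}D^4)$ time. □

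### 2.1. Trees

On trees, the bound in [11] drops from $O(n^3\log n)$ to $O(n^2\log n)$ when the weights are equal. Both exponents are conditionally optimal, and two different weights already force the larger one.

**Theorem 4.** *Let $\varepsilon>0$.*

1. *Under* (V$_2$), *the unweighted ordered median problem on trees has no $O(n^{2-\varepsilon})$ algorithm.*
2. *Under* (V$_3$), *the ordered median problem on trees with weights in $\{1,2\}$ has no $O(n^{3-\varepsilon})$ algorithm.*

**Proof.** For part 1, use the preceding construction with $U=U'=1$, taking both vectors to be all ones. The network is then a tree with $O(KD)$ nodes.

For part 2, take $U=1$ with the all-ones vector, $U'=K$ and $\omega=2$. Omit $o'$, so that the network is again a tree. Represent a function $2y+z$ of type 1 by a leaf of weight 2, attached to $o$ by an edge of length $5R+z/2$. Its weighted distance on $S$ is
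$$2(5R+y+5R+z/2)=20R+2y+z,$$
as required. The confinement argument is unchanged, because all weights are at least 1 and the nodes in groups of size two have weight 1. □

### 2.2. The convex case

Alternating coefficients are not available in a convex instance, so we need a different construction. We first put MAX-SAT into an arithmetic form.

A *congruence system* has $r\ge2$ integer variables $y$, $t$ and $u=(u_3,\dots,u_r)$, where $u$ is absent if $r=2$. It consists of tests $c=1,\dots,\kappa$, with $\kappa\ge1$. Test $c$ has a modulus $q_c$, a number $a_c$ and a vector $b_c$ with entries in $\{1,\dots,q_c\}$, and a set $F_c$ of residues. Put
$$\operatorname{viol}(y,t,u)=\#\{c:(y+a_ct+b_c\cdot u)\bmod q_c\in F_c\}.$$

**Lemma 5.** *Fix positive rationals $\rho_1,\dots,\rho_r$ with sum 1. From a formula as in* (S) *one can compute, in $2^{o(\nu)}$ time, $2^{o(\nu)}$ congruence systems with $\kappa,q_c\le2^{o(\nu)}$ such that:*

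1. *Each function $\operatorname{viol}$ attains its minimum over $\mathbb Z^r$ in the box $\prod_h\{0,\dots,N_h-1\}$. Here $N_h=2^{\rho_h\nu+o(\nu)}$ is a power of two that depends only on $\rho_h$ and $\nu$.*
2. *The least of these minima is the least number of violated clauses.*

**Proof.** Delete tautologies and repeated literals, and let $k=\lceil\nu^{2/3}\rceil$. While some clause has more than $k$ literals, select $k$ of them and branch. In the first branch, replace the clause by the disjunction of these literals. In the second, set them false and simplify, retaining empty clauses.

Neither operation lowers the optimum. An optimal assignment keeps its value in the first branch if it satisfies a selected literal, and in the second branch otherwise. A sequence of branchings takes the first branch at most $2^{\sqrt\nu}$ times and the second at most $\nu^{1/3}$ times. We therefore obtain $2^{O(\nu^{5/6})}$ formulas with clauses of length at most $k$. We build one system for each.

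Let $e=\lceil\nu^{1/6}\rceil$. Adding dummy variables, divide the variables into $r$ parts, where part $h$ consists of $\lceil\rho_h\nu/e\rceil$ blocks of $e$ variables. Give the blocks distinct primes in $[2^e,2^{e+1}]$; there are enough for large $\nu$. Put $N_h=2^{(e+1)\lceil\rho_h\nu/e\rceil}$.

An integer point defines an assignment as follows. A block with prime $p$ receives the last $e$ bits of $y\bmod p$ if it is in part 1, of $(y+t)\bmod p$ if it is in part 2, and of $(y+u_h)\bmod p$ if it is in part $h\ge3$. By the Chinese remainder theorem, choosing $y$ first, every assignment arises from a point of the box.

For a clause $c$, let $q_c\le2^{(e+1)k}$ be the product of the primes of the blocks it meets. Choose $a_c$ congruent to 1 modulo those of these primes that belong to part 2, and to 0 modulo the others. Choose the entry of $b_c$ for part $h$ in the same way. The residue of $y+a_ct+b_c\cdot u$ modulo $q_c$ then determines all variables of the clause. Let $F_c$ consist of the residues that violate it. A test with $F_c=\emptyset$ may be added to ensure $\kappa\ge1$. □

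To contradict (S) it is thus enough to compute $\min\operatorname{viol}$ for such systems in $O(2^{(1-\delta)\nu})$ time, for some $\delta>0$.

Now let $r\in\{2,3\}$ and $\rho_h=1/r$, and write $N$ for the common value of the $N_h$. Fix $\theta\in\{1,\dots,\kappa\}$ and define the *deficit*
$$\operatorname{def}(t,u)=\sum_{y=0}^{N-1}\max\{0,\theta-\operatorname{viol}(y,t,u)\}.$$
Then $\min\operatorname{viol}<\theta$ if and only if $\operatorname{def}(t,u)\ge1$ for some integers $|t|\le N$ and $0\le u<N$. Trying all values of $\theta$ costs only a factor $2^{o(\nu)}$.

Let $e_c(z,u)=1/4$ if $(z+b_cu)\bmod q_c\in F_c$, and $e_c(z,u)=0$ otherwise. For every test $c$ and every integer $z$ with $|z|\le Z_c:=(a_c+1)N$, take the four functions
$$z-a_ct+e_c(z,u),\qquad z-a_ct-e_c(z,u),\qquad z+a_ct,\qquad z+a_ct.\tag{3}$$
Their total number is $g=N2^{o(\nu)}$.

**Lemma 6.** *There is a non-decreasing vector $\Lambda^*\in\{0,\dots,N\}^g$, computable in $O(g)$ time, with the following property. For all integers $|t|\le N$ and $u$, the ordered sum of the functions* (3) *with coefficients $\Lambda^*$ equals*
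$$\Gamma t^2-\tfrac14\operatorname{def}(t,u)+\mathrm{const},\qquad\text{where }\Gamma=2N\sum_ca_c^2 .$$

**Proof.** Call the value of a function without its term $\pm e_c$ its *level*. Levels are integers, so a higher level means a higher value. Fix $y\in\{0,\dots,N-1\}$ and a test $c$, and put $n_\pm=Z_c-y\pm a_ct\ge1$.

Above level $y$, the first two families in (3) each occupy the levels $y+1,\dots,y+n_-$. The last two each occupy the levels $y+1,\dots,y+n_+$. These are $4(Z_c-y)$ functions, whatever $t$ is. The terms $\pm e_c$ cancel in their sum, which equals
$$(n_-+n_+)(2y+1)+n_-^2+n_+^2=2a_c^2t^2+\text{const}.$$

Over all tests, exactly $4\kappa$ functions have level $y$. Those in the first two families have $z=y+a_ct$. Hence $\operatorname{viol}(y,t,u)$ of them have value $y+\frac14$, equally many have value $y-\frac14$, and at least $2\kappa$ have value $y$. The $\theta$ largest of them sum to $\theta y+\frac14\min\{\theta,\operatorname{viol}(y,t,u)\}$.

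Put $k_y=\theta+4\sum_c(Z_c-y)$. The sum of the $k_y$ largest of all the functions is therefore
$$2t^2\sum_ca_c^2-\tfrac14\max\{0,\theta-\operatorname{viol}(y,t,u)\}+\text{const}.$$
Let $\Lambda^*$ be the sum over $y$ of the $k_y$-centrum vectors $(0,\dots,0,1,\dots,1)$. □

On a network the term $\Gamma t^2$ can be cancelled, because distances are concave along edges.

**Theorem 7.** *Assume* (S) *and let $\varepsilon>0$. The convex ordered median problem on undirected networks with positive weights and $m=O(n)$ edges cannot be solved in $O(n^{3-\varepsilon})$ time.*

**Proof.** Take $r=3$ and $\ell=2N+2$. The network has three classes of nodes, and depends on two large numbers $H$ and $\Delta$.

*First class, of weight 1.* Take nodes $o$, $o'$ and $p_u$ for $0\le u<N$. Join each $p_u$ to $o$ and to $o'$ by edges of length $\ell$. For each test $c$, residue $z$ modulo $q_c$ and sign $\pm$, take a *hub*, joined to every $p_u$ by an edge of length $2\ell\pm e_c(z,u)/a_c$. The edges $[o,p_u]$ are the *main edges*. On each of them, $t$ denotes the point at distance $N+1+t$ from $o$. Let $S$ be the set of these points with $t\in\{-N,\dots,N\}$.

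*Second class.* Take one leaf of weight $a_c$ for each function in (3). For the first two families, attach it to the hub with the corresponding test, residue and sign, by an edge of length $(H+z)/a_c-(N+1)-2\ell$. For the other two, attach it to $o$ by an edge of length $(H+z)/a_c-(N+1)$.

*Third class, of weight 1.* For each $j\in\mathbb Z+\frac12$ with $|j|\le N+\frac12$ take a node $f_j$. Join it to $o$ with length $\Delta-(N+1)-j$, and to $o'$ with length $\Delta-\ell-(N+1)+j$. Omit the edge to $o'$ for $j=N+\frac12$, and the edge to $o$ for $j=-N-\frac12$.

Finally, add to the first class enough leaves at $o$, with edge length $\ell$, to make $m\le2n$. Choose $H$ and then $\Delta$, both polynomially bounded, so large that:

- all edges have length at least $\ell$;
- the edges at the nodes $f_j$ have length at least $2\ell$;
- on $S$, the weighted distances of the three classes come in the order listed.

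Let $x$ be the point $t$ of $[o,p_u]$. Every node $p_{u'}$ with $u'\ne u$ is at distance at least $\ell$ from $x$, while $d(x,p_u)=N+1-t\le\ell$. So $d(x,o')=\ell+N+1-t$. If $x\in S$, then $d(x,p_u)\le\ell-1$, so every hub is reached directly through $p_u$. The weighted distances of the second class are then the functions (3) increased by $H$.

On the whole main edge we have $d(x,f_j)=\Delta-|t-j|$ for $|j|<N$. The two extreme nodes are at distances $\Delta\pm t-N-\frac12$. The largest of these distances is
$$\Delta-\tfrac12+\operatorname{dist}(t,\{-N,\dots,N\}).$$

Now let $x$ lie on no main edge. If it lies on an edge at $o$, then $d(x,o')\ge2\ell$, and so $d(x,f_{-N-1/2})\ge\Delta+\frac12$. Otherwise $d(x,o)\ge\ell$, and so $d(x,f_{N+1/2})\ge\Delta+\frac12$. Thus $\Lambda^0=(0,\dots,0,1)$ satisfies the condition of Lemma 2.

Let $\Lambda^1$ be $0$ on the ranks of the first class, $\Lambda^*$ on those of the second and $\Gamma$ on those of the third. It is non-decreasing, since $\Gamma\ge N$. On $S$ we have $\sum_{|j|<N}|t-j|=N^2+t^2$, so the third class contributes $\text{const}-\Gamma t^2$. By Lemma 6,
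$$M_{\Lambda^1}=\text{const}-\tfrac14\operatorname{def}(t,u)\quad\text{on }S.$$
The convex instance with vector $L\Lambda^0+\Lambda^1$ therefore decides whether $\min\operatorname{viol}<\theta$. It has $n=2^{\nu/3+o(\nu)}$ nodes, so an $O(n^{3-\varepsilon})$ algorithm would contradict (S). □

## 3. The cost of finding an ordered median in the rectilinear space

Here $X=\mathbb R^d$ with the rectilinear metric, and $d\ge2$ is fixed. We first observe that the sweep used for edges in [11] saves a factor $n$ in the $O(n^{2d+1}\log n)$ bound given there.

**Theorem 8.** *For fixed $d\ge2$ and arbitrary weights, the rectilinear ordered median problem can be solved in $O(n^{2d}\log n)$ time.*

**Proof.** Take the axis-parallel hyperplanes through the demand points. Take also all equations $w_i\langle s,x-v_i\rangle=w_j\langle s',x-v_j\rangle$, with $s,s'\in\{\pm1\}^d$, that define hyperplanes. The cells of this arrangement of $O(n^2)$ hyperplanes are pointed polyhedra, and $M_\Lambda$ is affine on each. So either the minimum is attained at a vertex, or $M_\Lambda$ is unbounded below along an edge. It suffices to treat the $O(n^{2d-2})$ lines of the arrangement.

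On a line, each $d_i$ has at most $d$ breakpoints. Break ties by index. The order of any two functions then changes $O(1)$ times. Sort these $O(n^2)$ events and sweep the line, maintaining $\operatorname{rank}(i)$, defined as one plus the number of functions preceding $d_i$. Maintain also the affine function $\sum_i\lambda_{\operatorname{rank}(i)}d_i$. Each event changes at most two of its terms. Once all events at a point have been processed, this function equals $M_\Lambda$ up to the next event. Each line therefore takes $O(n^2\log n)$ time. □

**Theorem 9.** *Assume* (S), *and fix $d\ge2$ and $\varepsilon>0$. The rectilinear ordered median problem in $\mathbb R^d$ with positive weights cannot be solved in $O(n^{d+2-\varepsilon})$ time. In particular, under* (S) *the exponent 4 is optimal in the plane.*

**Proof.** Apply Lemma 5 with $r=d$, $\rho_1=\rho_2=2/(d+2)$ and $\rho_h=1/(d+2)$ for $h\ge3$. Write $N=N_1=N_2$, and $U=N_h$ for $h\ge3$. For $d=2$, omit everything that involves $u$ or $U$.

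Choose linearly independent vectors $s^1,\dots,s^d\in\{\pm1\}^d$, and introduce coordinates by
$$y+t=\langle s^1,x\rangle,\qquad y-t=\langle s^2,x\rangle,\qquad u_h=(U/N)\langle s^h,x\rangle.$$
There are integers $C,C'$, depending only on $d$, such that the cube $S=\{x:\|x\|_\infty\le CN\}$ contains the box of Lemma 5 and lies in
$$Q=\{x:|y|,|t|\le C'N,\ |u_h|\le C'U\}.$$
Call $x$ *integral* if $y$, $t$ and all $u_h$ are integers.

*Periodic functions.* Given a modulus $q$, a residue set $F$ and an integer $a\ge2$, put
$$K=q\lceil\sqrt N\rceil,\qquad I=\{0\le i<K:i\bmod q\in F\},\qquad J=\{j:|j|\le(a+1)C'N/K+1\},$$
$$\xi=\tfrac{a+1}2(y+t),\qquad\eta=\tfrac{a-1}2(y-t).$$
Then $\xi-\eta=y+at$. Since $q$ divides $K$, formula (1) gives, on $Q$,
$$|(A(I)+\xi)\cap(B(J)+\eta)|=\sum_{z\in\mathbb Z:\ z\bmod q\in F}\tau(y+at-z).\tag{4}$$
The two combs have only $O((q+a)\sqrt N)$ intervals.

*The tests.* Adding $q_c$ to $a_c$, we may assume $a_c\ge2$. Split each test according to the residues of $u_3,\dots,u_d$. Then $\operatorname{viol}$ is a sum of $2^{o(\nu)}$ indicators of conditions of the form
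$$(y+at)\bmod q\in F,\qquad u_h\equiv\sigma_h\pmod q\quad(h\ge3).$$
For each condition, intersect the two combs in (4) with the interval sets
$$P_h=\bigcup_{j\equiv\sigma_h\ (\mathrm{mod}\ q),\ |j|\le C'U}\big(H(u_h-j)+[-H/3,H/3]\big),\qquad h\ge3.$$
Here $H$ is an integer so large that $A(I)+\xi\subseteq[-H/3,H/3]$ throughout $Q$. At an integral point of $Q$, the intersection has length $\frac12$ if the condition holds and $0$ otherwise. So the sum $G_0$ of these lengths equals $\frac12\operatorname{viol}$ at such points. As a function of $(y,t,u)$, it is Lipschitz with constant $2^{O(\nu)}$.

*Integrality.* Let $\|s\|$ be the distance from a real $s$ to $\mathbb Z$, and put
$$G_1=\|y+2t\|+\|y+3t\|+\sum_{h\ge3}\|u_h\|.$$
We have $\|s\|=\frac12-\sum_{z\in\mathbb Z}\tau(s-z)$. Hence each term of $G_1$ is $\frac12$ minus the length of an intersection of two combs. For the first two terms use (4) with $q=1$ and $F=\{0\}$. For $\|u_h\|$ use the same combs with $\xi=2u_h$ and $\eta=u_h$.

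Since $t=(y+3t)-(y+2t)$ and $y=3(y+2t)-2(y+3t)$, rounding $(y,t,u)$ to integers moves each coordinate by at most $3G_1$. The rounded point stays in $Q$. For a sufficiently large integer $L'=2^{O(\nu)}$, rounding therefore does not increase $G=G_0+L'G_1$. Consequently
$$\min_SG=\tfrac12\min\operatorname{viol}.$$

*The demand points.* By Lemma 1 and stacking, $2^{d-1}G+\text{const}$ is on $S$ an ordered sum with integer coefficients $\Lambda'$. It involves $2^{\nu/(d+2)+o(\nu)}$ functions, each of the form $w\langle s^h,x\rangle+z$ with $w>0$. We may add a common large constant to all of them.

The point $-\frac z{wd}s^h$, with weight $w$, then has exactly this function as its weighted distance on $S$. Coinciding points can be separated by moving them orthogonally to $s^h$. The weights have the common denominator $2N$, and become integers after scaling.

For each $h$, add a point at a large positive multiple of $s^h$, whose weight is the total weight used for direction $h$. The sum of all weighted distances is now constant on $S$. Being convex, it is minimal there. Add also two opposite corners of $S$, with weight 1. Their distances sum to $\text{const}+2d(x,S)$. So $\Lambda^0=(1,\dots,1)$ satisfies the condition of Lemma 2.

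On $S$, the corners take the first two ranks and the other $d$ added points take the last ranks. Extend $\Lambda'$ by zeros at these ranks, and add a multiple of $\Lambda^0$ to obtain a non-negative vector $\Lambda^1$. Then $M_{\Lambda^1}=2^{d-1}G+\text{const}$ on $S$. Lemma 2 gives an instance with $n=2^{\nu/(d+2)+o(\nu)}$ whose optimal value determines $\min\operatorname{viol}$. An $O(n^{d+2-\varepsilon})$ algorithm would thus contradict (S). □

## 4. The discrete model

The continuous convex problem in the rectilinear plane takes $O(n\log^4n)$ time [11]. We now show that, under (S), restricting the facility to the demand points makes it essentially quadratic. The idea is to place the candidate sites on a parabola that cancels the quadratic term in Lemma 6.

**Theorem 10.** *Assume* (S) *and let $\varepsilon>0$. The discrete convex ordered median problem in the rectilinear plane cannot be solved in $O(n^{2-\varepsilon})$ time. This holds even if all weights are positive and within a factor $1+1/n$ of each other.*

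**Proof.** The map $(x_1,x_2)\mapsto(x_1+x_2,x_1-x_2)$ turns the rectilinear metric into the maximum metric, so we work with the latter.

Use Lemma 6 with $r=2$, and write the functions (3) as $f_i(t)=\omega_it+z_i$, $i=1,\dots,g$. Put
$$n=g+2N+3,\qquad W=(2n+1)\max_ca_c,\qquad w_i=W+\omega_i.$$
The numbers $W,w_1,\dots,w_g$ are within a factor $1+1/n$ of each other. Let $\Phi$ be the least integer bounding $|Wt+f_i(t)|$ for all $i$ and $|t|\le N$. Define
$$H=\Phi+2W(g+N+1),\qquad\Delta=H+\Phi,\qquad P(t)=\Gamma t^2+W(t+N)\sum_i\lambda_i^*.$$
Choose a polynomially bounded integer $L$ larger than both $nN(\Delta+2)$ and $\max_{|t|\le N}P(t)$. Put $\eta_t=P(t)/(LW)$, so that $0\le\eta_t\le1$ for $|t|\le N$. The demand points are:

- the *candidates* $x_t=(t,-\eta_t)$, $t=-N,\dots,N$, of weight $W$;
- the points $v_i=(-(H+z_i)/w_i,\ i)$, $i=1,\dots,g$, of weight $w_i$;
- two *guards* $(0,\Delta)$ and $(0,-\Delta-2)$, of weight $W$.

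Let $\Lambda=(0,\dots,0,\Lambda^*,N,N+L)$, with $2N+1$ leading zeros. This vector is non-decreasing.

Consider a candidate $x_t$. Its weighted distances to the candidates are at most $2NW$. Its horizontal distance to $v_i$ is $(H+Wt+f_i(t))/w_i\ge g+1$, which is at least the vertical distance. Therefore
$$w_id(x_t,v_i)=H+Wt+f_i(t),$$
and this lies between $2NW$ and $\Delta$. The guards take the last two ranks, with weighted distances $W(\Delta+\eta_t)\le W(\Delta+2-\eta_t)$. By Lemma 6,
$$M_\Lambda(x_t)=\Gamma t^2+Wt\sum_i\lambda_i^*-LW\eta_t-\tfrac14\operatorname{def}(t)+\text{const}=\text{const}-\tfrac14\operatorname{def}(t).$$

Moreover, $M_\Lambda(x_t)\le(nN+L)W(\Delta+2)<LW(\Delta+3)$. Every other demand point is at distance at least $\Delta+3$ from one of the guards, so its objective value is at least $LW(\Delta+3)$. Hence the optimum is attained at a candidate, and it decides whether $\min\operatorname{viol}<\theta$. Since $n=2^{\nu/2+o(\nu)}$, an $O(n^{2-\varepsilon})$ algorithm would contradict (S). □

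The vector $\Lambda$ in this proof has $n^{1-o(1)}$ distinct entries. Standard range searching shows that so many are needed. We use the following result [6]. For any $\delta>0$ and $g\le B\le g^2$, a set of $g$ weighted points in the plane can be preprocessed in $O(B^{1+\delta})$ time so that the total weight in a query half-plane is found in $O(g^{1+\delta}/\sqrt B)$ time.

**Theorem 11.** *Suppose that $\Lambda$ consists of $b$ runs of equal entries and that the data are polynomially bounded integers. For every $\varepsilon>0$, the discrete rectilinear planar problem with arbitrary weights can be solved in $O(n^{4/3+\varepsilon}b^{2/3})$ time.*

**Proof.** The objective is a linear combination of at most $b$ functions of the form "sum of the $k$ largest $d_i(x)$". Such a sum equals $k\theta+\sum_{d_i(x)>\theta}(d_i(x)-\theta)$, where $\theta$ is the $k$th largest value. Using binary search on $\theta$, we can evaluate the objective on all of $V$ with $O(nb\log n)$ queries. Each query asks for the number and the sum of the values $d_i(x)$ that exceed a given $\theta$.

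A range tree partitions $V$ into $O(\log^2n)$ canonical sets, each lying in one quadrant around $x$. On such a set, $d_i(x)=w_i\langle s,x\rangle-w_i\langle s,v_i\rangle$ for a fixed sign vector $s$. So the query reduces to half-plane queries on the points $(w_i,w_i\langle s,v_i\rangle)$, for their number and their coordinate sums.

Put $T=(n/b)^{1/3}$. For each sign vector and each canonical set of size $g$, build the structure above with $B=\max\{g,g^2/T^2\}$. The canonical sets have total size $O(n\log^2n)$. Up to factors $n^{O(\delta)}$, preprocessing takes $n^2/T^2$ time and all queries take $nbT$ time. Both equal $n^{4/3}b^{2/3}$. □

In particular, the weighted discrete $k$-centrum problem in the rectilinear plane takes $O(n^{4/3+\varepsilon})$ time. Under (S), and for fixed $0\le\rho\le1$, the discrete convex problem with at most $n^\rho$ distinct coefficients can be solved in $O(n^{2-\varepsilon})$ time for some $\varepsilon>0$ if and only if $\rho<1$.

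Our results do not determine the exponent for the rectilinear space with $d\ge3$, for convex models on dense networks, or for the discrete convex problem with exactly equal weights. We have not treated the concave and directed models.
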